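# Query Bounds for Learning Conjunctive Concepts in Structural Domains

Claude

*Autonomous unpublished manuscript*

**Keywords:** PAC learning, membership queries, subset queries, structural domains, conjunctive concepts, NP-hardness.

**Abstract.** Haussler (1989) proved that, unless NP = RP, existential conjunctive concepts cannot be learned from random examples, even on two-object scenes with $n$ Boolean attributes. We show that in the same setting, and under the same assumption, they cannot be learned even with the help of $n/1000$ membership and subset queries. This is optimal up to the constant, since $16n+2$ membership queries suffice. When the number $k$ of objects is unbounded, we show that one attribute and one binary relation make learning hard with any number of such queries, even if unions of concepts are allowed as hypotheses. On the positive side, membership queries suffice for every fixed $k$ and all linear and tree-structured relations, which answers a question of Haussler. Without binary relations, the running time is also polynomial in $k$.

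## 1. Introduction

An existential conjunctive concept says that a scene contains distinct objects whose attributes and mutual relations meet a list of conditions. A positive example does not reveal which objects these are. Haussler (1989, Theorem 1) showed that this ambiguity makes the search for a consistent concept NP-complete, already for two objects per scene, Boolean attributes and no binary relations. Hence the class is not learnable in the sense of Valiant (1984) unless NP = RP. For scenes with at most $k$ objects, he proposed an algorithm that makes about $k!\,m$ subset queries on a sample of size $m$. He asked whether membership queries could be used instead.

Later extensions of the negative result concern learners without queries. Kietz (1993) and ten Cate et al. (2024) treat restricted classes of conjunctive queries. For the closely related two-term DNF formulae of Pitt and Valiant (1988), hardness has been extended to larger hypothesis spaces and to weak learning (Alekhnovich et al., 2008; Khot & Saket, 2008; Ghoshal & Saket, 2021). In these reductions the target encodes a solution that the reduction does not know, so it has no direct way to answer queries.

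We show that Haussler's negative result survives a linear number of adaptive membership and subset queries (Theorem 1, Section 3.1). Trying all possible answers would handle only $O(\log n)$ of them. We instead encode an NP-complete problem so that the answers have a distribution which can be sampled without a solution.

When $k$ may grow, hardness survives an unlimited number of queries (Theorem 2, Section 3.2). Results of this kind are known for DNF formulae (Feldman, 2009) and decision trees (Koch et al., 2023). By contrast, conjunctive queries over a fixed schema, which have neither negation nor a distinctness requirement, are learnable with membership queries (ten Cate et al., 2024).

There are also positive results for neighboring problems. Khardon (1999) learns function-free Horn expressions from membership and equivalence queries. For fixed $k$ and discrete values, an existential conjunctive concept is a bounded union of terms or boxes, so it can be predicted by the methods of Blum and Rudich (1995) or Beimel and Kushilevitz (1998). In the Boolean case the terms have equal length, which is the setting of Alman et al. (2025). These methods do not return an existential conjunctive concept.

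We give an algorithm that does (Theorem 3, Section 4.1). It uses only membership queries, and their number is polynomial in $k$ and logarithmic in $m$. It also shows that Theorem 1 is tight. When there are no binary relations, we make the running time polynomial in $k$ as well (Theorem 4, Section 4.2). Thus Theorem 2 needs both its unbounded number of objects and its binary relation. Section 5 lists what remains open.

## 2. Scenes, concepts, and queries

### 2.1. Scenes and concepts

We use Haussler's model. There are $n$ attributes and $l$ binary relations, all of which we call *relations*. The values of a relation are either linearly ordered or the leaves of a given tree. A *scene* has at most $k$ objects. It gives a value to each attribute on each object, and to each binary relation on each ordered pair of distinct objects.

An *atom* restricts the value of one relation, on a variable or an ordered pair of distinct variables, to a closed interval or to the leaves below a tree node. A *concept* is the set of scenes satisfying an expression

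$$\exists^* x_1,\dots,x_r : f_1 \text{ and } \cdots \text{ and } f_j,$$

where the $f_i$ are atoms. A scene satisfies the expression if there is a 1-1 map from variables to objects that makes every atom true. We call such a map a *matching*. The empty set counts as a concept.

### 2.2. Learning with queries

A *PAC learner* receives examples drawn from an arbitrary distribution and labeled by a target concept. With probability at least $1-\delta$ it must output a concept whose error is at most $\epsilon$. Unless we say otherwise, the output must be a single concept in the above sense. Comparisons of values and calls to oracles have unit cost. We ignore the negligible error caused by simulating uniform choices with coin tosses.

A *membership query* asks whether a given scene is in the target. A *subset query* asks whether a given concept is contained in the target (Angluin, 1988). Both are answered yes or no. A scene is in the target exactly when its complete description, read as a concept, is contained in the target. So a membership query is a special subset query.

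### 2.3. A remark on the subset query algorithm

Haussler's algorithm relies on his Lemma 3. It asserts that two $k$-variable concepts contained in the target have a common generalization, obtained by pairing their variables, that is also contained in the target. This is correct if each containment is witnessed by a 1-1 map of variables, but it can fail for containment of sets.

For example, take $k=2$, one attribute $A$ with values $1,2,3$, and the target

$$\exists^* x,y : (1\le A(x)\le 2) \text{ and } (2\le A(y)\le 3).$$

The positive scenes $(1,2)$ and $(3,2)$ generalize to "$1\le A(x)\le 3$ and $A(y)=2$", which is contained in the target. The two generalizations of this concept with the positive scene $(1,3)$ contain the negative scenes $(3,3)$ and $(1,1)$, respectively. The algorithm then cannot continue.

It is therefore not enough to simulate that algorithm's subset queries. We use a different method in Section 4, which also proves Haussler's Theorem 3 as he stated it. His negative results are unaffected.

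## 3. Difficulty of learning with queries

### 3.1. Two objects and linearly many queries

We reduce from the following NP-complete problem (Garey et al., 1976).

**Definition.** 3-COLOR: Given a graph of maximum degree at most four, decide whether it has a proper coloring with three colors.

**Theorem 1.** Let scenes have at most two objects, $n$ Boolean attributes and no binary relations. Unless NP = RP, there is no PAC learner for existential conjunctive concepts that runs in time polynomial in $n$, $1/\epsilon$ and $1/\delta$ and makes at most $n/1000$ membership and subset queries.

The proof adapts several cryptographic ideas. Proofs whose partial views can be simulated appear in Kilian et al. (1997). The records below resemble the views of parties in Ishai et al. (2007). Random placement is used against probing by Ishai et al. (2003), the encoding of records is the coset code of Ozarow and Wyner (1984), and random encodings are used against tests on many bits by Lindell and Pinkas (2007). The recent zero-knowledge PCPs of Park and Fan (2026) tolerate reading an inverse polylogarithmic fraction of the proof. We need a constant fraction, but we need no soundness gap, and our clauses may have logarithmic width.

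**Proof.** The last step of our reduction is Haussler's. The proof of his Lemma 1 establishes the following.

**Lemma 1 (Haussler, 1989).** Let $\Psi$ be a CNF formula, and introduce one Boolean attribute for each literal over its variables. For an assignment $\alpha$, let $\phi_\alpha$ be the concept "some object has value 1 in the attribute of every literal true under $\alpha$." One can construct in polynomial time a sample $Q_\Psi$ of two-object scenes such that

(i) $\phi_\alpha$ is consistent with $Q_\Psi$ whenever $\alpha$ satisfies $\Psi$, and

(ii) no concept is consistent with $Q_\Psi$ if $\Psi$ is unsatisfiable.

A *test* names a set of literals and asks whether all of them are false under $\alpha$. An object meets the condition in $\phi_\alpha$ exactly when all literals whose attributes it sets to 0 are false. Hence two tests answer a membership query.

Two tests also answer a subset query. Given a nonempty concept $h$, form the scene that has one object for each variable, with value 1 exactly where $h$ requires it. This scene is in $h$. Since $\phi_\alpha$ is preserved by adding objects and by changing 0's to 1's, the scene is in $\phi_\alpha$ if and only if $h\subseteq\phi_\alpha$.

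We now construct a formula for which tests can be simulated.

*Records.* Let $G=(V,E)$ be an instance of 3-COLOR with $N$ vertices, none of them isolated. Orient its edges arbitrarily and put $P=\lceil\log_2N\rceil+4$. A *name* is a pair $(e,i)$ with $e\in E$ and $1\le i\le P$. There are $t=P|E|$ names.

A *record* consists of a name $(e,i)$, where $e=uv$, two *shares* $a_{u,i},a_{v,i}\in\mathbb F_3$, and a row $(R^e_{i1},\dots,R^e_{iP})\in\mathbb F_3^P$. A *table* has one record for each name. It is *valid* if records that mention the same share $a_{u,i}$ agree on it and if, for each edge $e=uv$, with $d_i=a_{u,i}-a_{v,i}$,

$$R^e_{ij}+R^e_{ji}=2d_id_j\quad\text{for all } i,j, \tag{1}$$

$$\sum_j R^e_{ij}=[i=1]\quad\text{for all } i. \tag{2}$$

Here $[i=1]$ is 1 if $i=1$ and 0 otherwise. Each of these conditions involves at most two records.

Call a set $I$ of names *harmless* if for every vertex $u$ there is an index $i$ such that $I$ contains no name $(e,i)$ with $e$ incident to $u$.

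**Lemma 2.** (i) If a valid table exists, then $G$ is 3-colorable.

(ii) There is a polynomial-time sampler, with input $G$ and $I$ only, that has the following property. If $G$ is 3-colorable, there is a distribution on valid tables whose restriction to every harmless $I$ is the output distribution of the sampler.

**Proof.** Give $u$ the color $\sum_i a_{u,i}$. Summing (1) over all $i,j$ and using (2) gives $(\sum_i d_i)^2=1$. So the ends of each edge have different colors, which proves (i).

For (ii), fix a proper coloring by $\mathbb F_3$. Choose the shares of each vertex uniformly, subject to their sum being its color. Then $(\sum_i d_i)^2=1$ on every edge.

Fix an edge and a proper subset $J$ of $\{1,\dots,P\}$. We claim that any rows indexed by $J$ that satisfy (1) for $i,j\in J$ and (2) for $i\in J$ extend to a full solution. Write $R^e=dd^{\mathsf T}+K$. Then (1) says that $K$ is skew-symmetric, and (2) prescribes row sums for $K$ whose total is $1-(\sum_i d_i)^2=0$. Fill in the columns indexed by $J$ by skew-symmetry, and pick $j_0\notin J$. For each $i\notin J\cup\{j_0\}$, choose $K_{ij_0}=-K_{j_0i}$ to give row $i$ its prescribed sum, with all other unspecified entries zero. Row $j_0$ then has the right sum too, because the entries of a skew-symmetric matrix add up to zero. This proves the claim.

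Taking $J=\emptyset$ shows that solutions exist. Choose each $R^e$ independently and uniformly among them. This defines the distribution.

Let $I$ be harmless. Its records omit a share of every vertex, so the shares they do contain are independent and uniform. For each edge $e$, the set $J=\{i:(e,i)\in I\}$ is proper. Restriction to these rows is an affine map, and by the claim it is onto the solutions of the equations that involve only these rows. So, given all the shares, these rows are uniform among such solutions. The equations in question mention only shares contained in the records of $I$. The sampler therefore chooses those shares uniformly and then a uniform solution of each linear system. □

*The formula.* Represent records by strings of $s=O(\log N)$ bits. Choose a binary $s\times5s$ matrix $\Lambda$ such that every nontrivial sum of its rows has weight greater than $s$. The rows can be chosen greedily in time $2^{O(s)}$. Indeed, a Hamming ball of radius $s$ in $\{0,1\}^{5s}$ has at most $2^{5sH(1/5)}<2^{4s}$ points, where $H$ is the binary entropy. So the balls around the span of fewer than $s$ rows do not cover the cube.

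The rows of $\Lambda$ together with any $s$ coordinate functions are linearly independent over $\mathbb F_2$. Consequently:

(∗) In a uniformly random preimage under $\Lambda$ of any fixed string, any $s$ bits are independent and uniform.

The variables of $\Psi$ are divided into $t$ *slots* $y_1,\dots,y_t$ of $5s$ bits each. For every pair of slots $p\ne p'$ we require that $\Lambda y_p$ and $\Lambda y_{p'}$ be records with different names, and that they satisfy every validity condition involving no other record. Each joint value of $(y_p,y_{p'})$ that violates this requirement is excluded by one clause.

There are at most $t^22^{10s}=N^{O(1)}$ clauses, and $Q_\Psi$ has $n=10st$ attributes. In a satisfying assignment the $t$ slots carry $t$ different names, so every name appears and the records form a valid table. By Lemmas 1 and 2, no concept is consistent with $Q_\Psi$ when $G$ is not 3-colorable.

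*Answering tests.* Suppose that $G$ is 3-colorable. Draw a table as in Lemma 2, place its records in the slots in uniformly random order, and encode each by an independent uniform preimage under $\Lambda$. This gives a random satisfying assignment $\alpha$.

We answer tests about $\alpha$ while keeping track of which bits are known. Go through the literals of the test and stop at the first true one. When the variable of a literal is not yet known, *read* it. As soon as $s$ bits of a slot have been read, *open* the slot, which makes all its bits known.

**Lemma 3.** Given the table, the results of any adaptive sequence of reads and openings have the same distribution as in the following procedure. Order the names uniformly at random. Answer each read with a fair coin. Give the $j$th slot opened the record with the $j$th name, and complete its bits uniformly among the preimages of that record that agree with the bits already read.

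**Proof.** We maintain the following invariant, conditional on the history. The unused names are assigned to the unopened slots by a uniformly random bijection. Given this bijection, the slots are independent, and each is uniform among the preimages of its record that agree with the bits read from it.

The invariant holds initially. A new read is at most the $s$th in its slot. By (∗), it is a fair coin whatever the bijection is, so conditioning on its value preserves the invariant. An opening therefore reveals a uniformly random unused name and a uniformly random compatible preimage, and the invariant continues to hold for the other slots. □

*The reduction.* Suppose that a learner as in the theorem exists and makes at most $q\le n/1000$ queries. Given $G$, proceed as follows.

1. Order the names at random, and let $I$ consist of the first $\lfloor t/8\rfloor$. Reject if $I$ is not harmless. Otherwise sample the records of $I$ by Lemma 2.
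2. Run the learner on the uniform distribution over $Q_\Psi$, with $\epsilon=1/(|Q_\Psi|+1)$ and $\delta=1/10$. Answer its queries by the procedure of Lemma 3. Reject if more than $|I|$ slots must be opened or if the learner exceeds its time bound.
3. Accept if and only if the output is a concept consistent with $Q_\Psi$.

This takes polynomial time and never accepts a graph that is not 3-colorable.

Suppose that $G$ is 3-colorable, and consider the ideal run in which the whole table is available. By Lemma 3, the learner there faces the target $\phi_\alpha$, where $\alpha$ is independent of its coins and examples. With probability at least $9/10$ its output has error at most $\epsilon$, and so is consistent with $Q_\Psi$. By Lemma 2, the actual run can be coupled to agree with the ideal run unless $I$ is not harmless or more than $t/8$ slots are opened.

If $I$ is not harmless, then for some vertex $u$ it contains names $(e_1,1),\dots,(e_P,P)$ with every $e_i$ incident to $u$. There are at most $N4^P$ such lists, and each lies in $I$ with probability at most $8^{-P}$. So this event has probability at most $N2^{-P}\le1/16$.

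Each read finds a true literal with probability $1/2$, so a test makes at most two reads in expectation. The expected total number of reads is thus at most $4q$. Opening more than $t/8$ slots takes more than $st/8$ reads. By Markov's inequality, this has probability at most

$$\frac{32q}{st}=\frac{320q}{n}\le0.32.$$

Hence $G$ is accepted with probability at least $0.9-0.0625-0.32>1/2$. It follows that 3-COLOR is in RP. □

### 3.2. Many objects and unlimited queries

The *randomized exponential time hypothesis* implies that no bounded-error algorithm decides 3SAT on $N$ clauses in time $2^{o(N)}$ (Impagliazzo et al., 2001).

**Theorem 2.** Let there be one Boolean attribute and one Boolean binary relation, and let $k$ vary. Allow any number of membership and subset queries.

(i) Unless NP = RP, no PAC learner for existential conjunctive concepts runs in time polynomial in $k$, $1/\epsilon$ and $1/\delta$, even if it may output a union of concepts.

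(ii) Under the randomized exponential time hypothesis, no PAC learner that outputs a single concept runs in time $2^{o(k)}\,\mathrm{poly}(1/\epsilon,1/\delta)$.

**Proof.** As in Feldman (2009) and Koch et al. (2023), the reduction will know the target as a set, and the difficulty will lie in expressing it.

Let $\psi$ be a CNF formula in which each clause has at most three literals, on distinct variables, and each variable has exactly three occurrences, not all of the same sign. 3SAT reduces to this case with a linear increase in size (Tovey, 1984): list every clause twice, give each occurrence a new variable, and join the copies of each old variable by a cycle of implications.

A *pair* $\pi=(o,o')$ of a variable consists of one of its positive occurrences $o$ and one of its negative occurrences $o'$. Each variable has two pairs. Define a directed graph $\Gamma$ with the following *blocks* of vertices.

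1. For each occurrence $o$, there are two *ports* $o_0,o_1$. Their indices are taken modulo 2.
2. For each clause $C$, viewed as a set of occurrences, there is a vertex for every $c\in\{0,1\}^C$ of even weight. It has arcs to the ports $o_{c(o)}$, $o\in C$. This is the parity gadget of Cai et al. (1992).
3. For each variable $x$, there is a set of *points* $X_x=\prod_\pi\mathbb F_3^2$, the product being over the two pairs of $x$.
4. For each pair $\pi=(o,o')$ of $x$, there is a vertex for every affine line $L$ in $\mathbb F_3^2$. It has arcs to all $p\in X_x$ with $p_\pi\in L$. It also has an arc to $o_0$, $o_1$, $o'_0$ or $o'_1$, according as its direction is $(1,0)$, $(0,1)$, $(1,1)$ or $(1,-1)$. We call these the directions of the respective ports.

If there are $B$ blocks, add a directed path on $B+3$ new vertices, and for each $j\le B$ add arcs from its $j$th vertex to all of the $j$th block. This path is the unique longest path in $\Gamma$, so every automorphism preserves every block. An automorphism therefore maps $o_i$ to $o_{i+\sigma(o)}$ for certain bits $\sigma(o)$. Considering the image of the vertex $c=0$ shows that $\sigma$ has even weight on every clause.

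The graph has bounded degree and $k=O(|\psi|)$ vertices. Call an object *marked* if its attribute is 1. Let $F$ be the set of scenes whose binary relation is isomorphic to $\Gamma$ and in which each $X_x$ contains both marked and unmarked points.

A *neighbor* of a scene in $F$ is obtained by changing the relation on one ordered pair, by marking all of one $X_x$, or by unmarking all of one $X_x$. There are at most $k^2$ neighbors. None is in $F$; for those of the first kind, this is because the number of arcs is wrong.

**Lemma 4.** For a nonempty concept $h$ the following are equivalent.

(a) $h\subseteq F$.

(b) $h$ contains some scene of $F$ and none of its neighbors.

(c) $h$ has $k$ variables, specifies the relation on all ordered pairs so as to form a copy of $\Gamma$, and in each $X_x$ requires one particular point to be marked and another to be unmarked.

**Proof.** Clearly (a) implies (b). Given (b), fix a matching of $h$ into the scene. Each change that produces a neighbor must falsify an atom under this matching, which gives (c). Given (c), every matching into a scene with at most $k$ objects is a graph isomorphism, which gives (a). □

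For graphs of bounded degree, isomorphism can be tested, and an isomorphism found, in polynomial time (Luks, 1982). This covers directed graphs, by replacing each arc with a fixed asymmetric gadget. So membership and subset queries about $F$ can be answered in polynomial time.

**Lemma 5.** If $\psi$ is satisfiable, then $F$ is a concept.

**Proof.** Fix a satisfying assignment. Each pair then has one true and one false occurrence. Let $b^x\in X_x$ have both components $(1,1)$ if $x$ is true, and both components $(1,0)$ if $x$ is false. Thus $b^x_\pi$ has the direction of port 0 of the false occurrence in $\pi$. Let $h$ specify $\Gamma$ and require, in each $X_x$, that $0$ be marked and $b^x$ unmarked. Then $h\subseteq F$.

Conversely, take a scene in $F$ and identify its graph with $\Gamma$. We need an automorphism that is a matching of $h$.

Call $w\in X_x$ a *step of type* $i\in\{0,1\}$ if each $w_\pi$ is a nonzero vector with the direction of port $i$ of the false occurrence in $\pi$. Negating one component of a step gives another step. The difference of the two is supported on that component, and the two types yield independent vectors there. Hence the steps generate the finite group $X_x$. If adding a step always took marked points to marked points, all points would be marked. So there are a marked point $p^x$ and a step $w^x$ such that $p^x+w^x$ is unmarked.

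For each false occurrence $o$ of $x$, let $\sigma(o)$ be the type of $w^x$. Every clause has a true occurrence, so we can extend $\sigma$ to the true occurrences with even weight on every clause.

Consider the eight signed permutation matrices on $\mathbb F_3^2$. They act transitively on the four nonzero vectors along the axes, and on the four along the diagonals. The map $(u,v)\mapsto(u,-v)$ fixes $(1,0)$ and exchanges the diagonals. The map $(u,v)\mapsto(v,u)$ fixes $(1,1)$ and exchanges the axes. So for each pair $\pi$ of $x$, one of these matrices, $M_\pi$, takes $b^x_\pi$ to $w^x_\pi$ and permutes the four directions as $\sigma$ permutes the four ports.

Map the points and lines in component $\pi$ by $z\mapsto p^x_\pi+M_\pi z$. Add $\sigma$ to the port indices and to the clause vertices, and fix the path. This is an automorphism. It takes $0$ to $p^x$ and $b^x$ to $p^x+w^x$, so it is a matching of $h$. □

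Define a distribution $D^+$ on $F$ as follows. The graph is $\Gamma$. Independently for each variable $x$, choose uniformly one of its two pairs $\pi$ and one of the four lines $L$ through the origin, and mark the points $p\in X_x$ with $p_\pi\in L$. Mark nothing else.

**Lemma 6.** From a nonempty concept $h\subseteq F$ one can compute in polynomial time an assignment with the following property. If it falsifies $j$ clauses of $\psi$ on pairwise disjoint sets of variables, then $D^+(h)\le(511/512)^j$.

**Proof.** By Lemma 4 we may identify the variables of $h$ with the vertices of $\Gamma$. For each $x$, choose points $a^x,b^x\in X_x$ that $h$ requires to be marked and unmarked, respectively. For each pair $\pi$ of $x$, choose a line $L_\pi$ through $a^x_\pi$ and $b^x_\pi$. It has an arc to a port of one occurrence in $\pi$, and we say that $\pi$ *uses* that occurrence.

Set $x$ to true if all its negative occurrences are used, and to false otherwise. Then every false occurrence is used. This is clear when $x$ is true. When $x$ is false, some negative occurrence $o'$ is unused, so each positive occurrence $o$ is used by the pair $(o,o')$.

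Let $C$ be a falsified clause. For each $o\in C$, fix a pair $\pi(o)$ that uses $o$, and let $o_{c(o)}$ be the port of $L_{\pi(o)}$. Fix $w\in\{0,1\}^C$ of odd weight. Let $\mathcal E_C$ be the event that, for every $o\in C$, the variable of $o$ chooses the pair $\pi(o)$ and the line with the direction of $o_{c(o)+w(o)+1}$. Its probability is $8^{-|C|}\ge1/512$.

Suppose that $\mathcal E_C$ occurs and that $h$ has a matching $g$ into the scene. Then $g$ is an automorphism; let $\sigma$ be its bits. For an occurrence $o\in C$ of a variable $x$, the line $g(L_{\pi(o)})$ has the direction of $o_{c(o)+\sigma(o)}$. It has arcs to the marked point $g(a^x)$ and to the unmarked point $g(b^x)$, so its direction differs from that of the chosen line. Hence $\sigma(o)=w(o)$ for all $o\in C$. This contradicts the even weight of $\sigma$ on $C$.

So a scene is outside $h$ whenever $\mathcal E_C$ occurs. These events are independent for clauses on disjoint sets of variables. □

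To prove (i), start with a formula $\psi_0$ of the above kind on $N$ variables, and let $\psi$ consist of $N$ copies of it on disjoint variables. Generate examples by drawing $Z$ from $D^+$ and returning, with equal probability, either $Z$ or a uniformly random neighbor of $Z$. Label the examples and answer the queries according to $F$. Run the learner for its allotted time with $\epsilon=1/(2000k^2)$ and $\delta=1/4$.

If $\psi_0$ is satisfiable, then $F$ is a legitimate target by Lemma 5. With probability at least $3/4$ the learner outputs a union $U$ with error at most $\epsilon$. Call $Z$ *bad* if it is outside $U$ or has a neighbor in $U$. The error of $U$ is at least $\Pr[Z\text{ is bad}]/(2k^2)$, so $Z$ is bad with probability at most $1/1000$. By Lemma 4, the members of $U$ that are contained in $F$ together have $D^+$-probability at least $0.999$.

Apply Lemma 6 to each of these members that is nonempty. If none of the resulting assignments satisfied a copy of $\psi_0$, their total probability would be at most $N^{O(1)}(511/512)^N$, which tends to zero. So for large $N$ we obtain a satisfying assignment of $\psi_0$. We accept only after verifying such an assignment, which gives an RP algorithm.

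For (ii), take $\psi=\psi_0$, so that $k$ is linear in the size of the 3SAT instance. The same argument shows that the output $h$ is contained in $F$ and has $D^+(h)\ge0.999>511/512$. By Lemma 6, its assignment falsifies no clause. □

## 4. Learning with membership queries

### 4.1. Finding a consistent hypothesis from two corners

Lowering the values of a positive example for as long as it stays positive is the classical way to learn monotone terms (Valiant, 1984; Angluin, 1988). Our targets are not monotone, and the matching may change many times during such a descent. However, all matchings give permuted copies of the same box. The descent therefore ends at the same corner, up to a permutation of the objects, whichever route it takes.

**Theorem 3.** Let the relations be linear or tree-structured. Given $m$ examples of an existential conjunctive concept, one can find a consistent concept in time $(k!)^2\,\mathrm{poly}(n,l,k,m)$ using at most

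$$k+4(nk^2+lk^4)\lceil\log_2M\rceil$$

membership queries. Here $M\le mk^2$ is the largest number of distinct values that one relation takes in the sample. Hence, for every fixed $k$, these concepts are PAC learnable in polynomial time with membership queries.

**Proof.** If there is no positive example, return the empty concept. Otherwise take a positive example and try to delete each of its objects in turn, keeping a deletion when the scene remains positive. If the target has $r$ variables, exactly $r$ objects remain, since an object outside a matching into the final scene would have been deleted when it was tried. This takes at most $k$ queries.

Order the leaves of each tree from left to right, so that every atom allows an interval of values. For each relation, number the values that occur in the sample $0,1,\dots$ in increasing order. We consider only scenes with these values.

A *position* is an attribute together with an index in $\{1,\dots,r\}$, or a binary relation together with an ordered pair of distinct indices. A scene with $r$ numbered objects is then an integer vector indexed by positions. A permutation of the indices permutes the positions of each relation among themselves.

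At each position the target allows an interval of the numbered values. This interval is nonempty because there is a positive example. Let $a$ and $b$ be the vectors of lower and upper ends. Then an $r$-object scene $z$ is positive exactly when

$$\sigma a\le z\le\sigma b\quad\text{for some permutation }\sigma. \tag{3}$$

*Finding the corners.* Start from the positive $r$-object scene found above, and treat the relations $\rho$ one at a time. For $\Delta=2^{\lceil\log_2M\rceil-1},\dots,2,1$, perform the following phase. While some entry of $\rho$ can be lowered by $\Delta$ so that the scene remains positive, lower one such entry. If $M=1$, there are no phases.

Let $p$ be the number of positions of $\rho$. Let the *excess* of $\rho$ be the sum of its entries in the current scene $z$ minus the sum of its entries in $a$. For every $\sigma$ satisfying (3), the excess is the sum of the $p$ nonnegative entries of $z-\sigma a$ that belong to $\rho$.

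At the end of phase $\Delta$, each of these entries is less than $\Delta$, since otherwise it could be lowered. So the excess is then at most $p(\Delta-1)$. At the start of phase $\Delta$ it is at most $p(2\Delta-1)$, and this also holds for the first phase. Each lowering reduces the excess by $\Delta$. A phase thus makes fewer than $2p$ lowerings, at most $2p$ scans of the entries, and at most $2p^2$ queries.

After the last phase the excess of $\rho$ is zero, and work on other relations does not change it. At the end all excesses are zero, so $z=\sigma a$ for every $\sigma$ satisfying (3). Call this vector $a'=\sigma a$. Raising entries in the same way gives $b'=\sigma'b$ for some permutation $\sigma'$. Since $p\le k$ for attributes and $p\le k^2$ for binary relations, the query bound follows.

*Joining the corners.* For each permutation $\tau$ with $a'\le\tau b'$, form a candidate concept with $r$ variables. Its atom at each position is the narrowest one that allows the values of both $a'$ and $\tau b'$ there. For a tree-structured relation, this is given by their lowest common ancestor.

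For $\tau=\sigma\sigma'^{-1}$, each atom allows exactly the same sample values as the corresponding restriction of the target. So this candidate is consistent with the sample. We evaluate each of the at most $k!$ candidates on each example, by trying at most $k!$ maps, and return a consistent one.

*Sample size.* Put $d=nk+lk^2$. On any $2m$ scenes, the behavior of a nonempty concept is determined by $r$ and by at most $d$ intervals of occurring values. So the number of possible labelings is at most $\Pi=1+k(2mk^2+1)^{2d}$. The probability that some concept consistent with $m$ random examples has error above $\epsilon$ is at most $2\Pi\,2^{-\epsilon m/2}$ (Blumer et al., 1989; Haussler, 1989, Proposition 3). It therefore suffices to take

$$m=O\!\left(\frac1\epsilon\Big(d\log\frac d\epsilon+\log\frac1\delta\Big)\right).\qquad\square$$

In the setting of Theorem 1, the algorithm makes at most $16n+2$ queries, whatever the values of $\epsilon$ and $\delta$. Combining the two theorems gives the following.

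**Corollary.** Unless NP = RP, the number of queries needed to learn existential conjunctive concepts in polynomial time, on two-object scenes with $n$ Boolean attributes, is $\Theta(n)$. This holds for membership queries and for subset queries.

When every relation has a finite, explicitly given set of values, we can use these sets in place of the values in the sample, with $M$ their maximum size. The candidates then depend only on the target, up to renaming variables. Including the empty concept, there are at most $k!+1$ possible outputs. So $\lceil(\ln(k!+1)+\ln(1/\delta))/\epsilon\rceil$ random examples suffice, however many relations there are.

### 4.2. Scenes without binary relations

Only the joining of the corners takes more than polynomial time. Theorem 2 shows that this cannot be avoided in general unless NP = RP. Without binary relations it can.

**Theorem 4.** If there are no binary relations, a consistent concept can be found in time polynomial in $n$, $k$ and $m$ with $O(nk^2\log M+k^4)$ membership queries. Hence these concepts are PAC learnable in polynomial time with membership queries, even when $k$ is not fixed.

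**Proof.** Use the numbered values from the previous proof. An object is now a point with $n$ coordinates, and the target is a list of boxes $B_1,\dots,B_r$. An $r$-object scene is positive when its objects can be assigned to distinct entries of the list that contain them. Compute a positive $r$-object scene $Z$ and the vectors $a',b'$ as before. The objects of $a'$ are the lower corners of the boxes, and those of $b'$ are the upper corners.

We first show how to compute the number $c(X)$ of boxes, counted with multiplicity, that meet a given set $X$ of one or two points. Let $Y$ consist of $r$ new objects at each point of $X$. The subsets of $Z\cup Y$ that can be assigned to distinct boxes are the independent sets of a matroid (Edmonds & Fulkerson, 1965). Its rank is $r$, its bases are the positive $r$-object subscenes, and $Y$ has rank $c(X)$.

Start from the basis $Z$. Replace an object of $Z$ by an unused object of $Y$ for as long as some such replacement leaves the scene positive. Copies of a point are interchangeable, so this takes $O(r^2)$ queries.

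Let $W$ be the final basis. If $|W\cap Y|<c(X)$, then some $y\in Y\setminus W$ can be added to $W\cap Y$ while preserving independence. Extending this set to a basis with elements of $W$ gives a further replacement, which is impossible. Thus $|W\cap Y|=c(X)$.

Let $\mathcal B$ be the set of boxes $[u,v]$ where $u$ is an object of $a'$, $v$ is an object of $b'$, and $u\le v$. It has at most $r^2$ members and includes every target box. Let $\mu(B)$ be the multiplicity of $B$ in the target. A box contains $[u,v]$ exactly when it contains both $u$ and $v$. Therefore

$$c(\{u\})+c(\{v\})-c(\{u,v\})=\sum_{B\in\mathcal B,\ B\supseteq[u,v]}\mu(B).$$

Computing all the left sides takes $O(r^4)$ queries. We then solve for $\mu$, treating each box after those that strictly contain it. This recovers the target's list of boxes. Converting intervals to atoms as before gives a consistent concept, and the sample size in Theorem 3 applies unchanged. □

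## 5. Limitations and open problems

Both negative results use an inverse polynomial error parameter. We do not know whether linearly many queries are needed for two-object scenes when $\epsilon$ is a fixed constant. We have also not determined the best constant in the Corollary, or shown that the factor $\log M$ in Theorem 3 is necessary.

With binary relations, a gap remains in the dependence on $k$. Theorem 3 gives time $2^{O(k\log k)}$ times a polynomial, while Theorem 2 excludes only $2^{o(k)}$. A better algorithm would have to use queries to narrow down the ways of joining the two corners, as Theorem 4 does.

Finally, Haussler also suggested allowing internal disjunction, and allowing several variables to denote the same object. Our algorithms cover neither. With internal disjunction the allowed values need not form intervals. With many-one maps, the boxes that make up the target are no longer permuted copies of one box.

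## References

Alekhnovich, M., Braverman, M., Feldman, V., Klivans, A. & Pitassi, T. (2008). The complexity of properly learning simple concept classes. *J. Comput. Syst. Sci., 74,* 16–34.

Alman, J., Nadimpalli, S., Patel, S. & Servedio, R. (2025). DNF learning via locally mixing random walks. arXiv:2505.18839.

Angluin, D. (1988). Queries and concept learning. *Machine Learning, 2,* 319–342.

Beimel, A. & Kushilevitz, E. (1998). Learning boxes in high dimension. *Algorithmica, 22,* 76–90.

Blum, A. & Rudich, S. (1995). Fast learning of k-term DNF formulas with queries. *J. Comput. Syst. Sci., 51,* 367–373.

Blumer, A., Ehrenfeucht, A., Haussler, D. & Warmuth, M. (1989). Learnability and the Vapnik-Chervonenkis dimension. *J. ACM, 36,* 929–965.

Cai, J., Fürer, M. & Immerman, N. (1992). An optimal lower bound on the number of variables for graph identification. *Combinatorica, 12,* 389–410.

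ten Cate, B., Funk, M., Jung, J.C. & Lutz, C. (2024). On the non-efficient PAC learnability of conjunctive queries. *Information Processing Letters, 183.* arXiv:2208.10255.

Edmonds, J. & Fulkerson, D.R. (1965). Transversals and matroid partition. *J. Res. Nat. Bur. Standards, 69B,* 147–153.

Feldman, V. (2009). Hardness of approximate two-level logic minimization and PAC learning with membership queries. *J. Comput. Syst. Sci., 75,* 13–26.

Garey, M., Johnson, D. & Stockmeyer, L. (1976). Some simplified NP-complete graph problems. *Theoretical Computer Science, 1,* 237–267.

Ghoshal, S. & Saket, R. (2021). Hardness of learning DNFs using halfspaces. *Proceedings of STOC.* arXiv:1911.06358.

Haussler, D. (1989). Learning conjunctive concepts in structural domains. *Machine Learning, 4,* 7–40.

Impagliazzo, R., Paturi, R. & Zane, F. (2001). Which problems have strongly exponential complexity? *J. Comput. Syst. Sci., 63,* 512–530.

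Ishai, Y., Kushilevitz, E., Ostrovsky, R. & Sahai, A. (2007). Zero-knowledge from secure multiparty computation. *Proceedings of STOC.*

Ishai, Y., Sahai, A. & Wagner, D. (2003). Private circuits: Securing hardware against probing attacks. *Proceedings of CRYPTO.*

Khardon, R. (1999). Learning function-free Horn expressions. *Machine Learning, 37,* 241–275.

Khot, S. & Saket, R. (2008). Hardness of minimizing and learning DNF expressions. *Proceedings of FOCS.*

Kietz, J.-U. (1993). Some lower bounds for the computational complexity of inductive logic programming. *Proceedings of ECML.*

Kilian, J., Petrank, E. & Tardos, G. (1997). Probabilistically checkable proofs with zero knowledge. *Proceedings of STOC.*

Koch, C., Strassle, C. & Tan, L.-Y. (2023). Properly learning decision trees with queries is NP-hard. *Proceedings of FOCS.*

Lindell, Y. & Pinkas, B. (2007). An efficient protocol for secure two-party computation in the presence of malicious adversaries. *Proceedings of EUROCRYPT.*

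Luks, E. (1982). Isomorphism of graphs of bounded valence can be tested in polynomial time. *J. Comput. Syst. Sci., 25,* 42–65.

Ozarow, L. & Wyner, A. (1984). Wire-tap channel II. *AT&T Bell Laboratories Technical Journal, 63,* 2135–2157.

Park, I. & Fan, C. (2026). Zero knowledge for free up to linear query bounds: Quasilinear-size constant-query zero-knowledge PCPs. arXiv:2610.29066.

Pitt, L. & Valiant, L.G. (1988). Computational limitations on learning from examples. *J. ACM, 35,* 965–984.

Tovey, C. (1984). A simplified NP-complete satisfiability problem. *Discrete Applied Mathematics, 8,* 85–89.

Valiant, L.G. (1984). A theory of the learnable. *CACM, 27,* 1134–1142.
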